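# Tight Memory Bounds for Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a streaming algorithm with $S$ bits of memory needs to learn a Bayesian network on $d$ binary variables with constant in-degree $k$. For total variation error $\varepsilon$ and polylogarithmically many passes, we show that
$$\tilde\Omega\left(\frac d{\varepsilon^2}\Big(1+\frac{d^{k+1}}{S+(S\varepsilon^2/d)^{k+1}}\Big)\right)$$
examples are necessary. When the order of the variables is known, this is tight for all $S\ge d\cdot\mathrm{polylog}(d/\varepsilon)$. An example and the network each fit in $\tilde O(d)$ bits, yet sample-optimal learning takes $\tilde\Theta(\min\{d^{k+1},d^2/\varepsilon^2\})$ bits, whether or not the order is known. In particular, the quadratic memory of the Chow–Liu algorithm is unavoidable.

The main step is a multi-pass lower bound for detecting a correlation, in regimes left open by Dagan and Shamir (2018). We use information accounting resembling that of Brown, Bun and Smith (2022) to turn a multi-pass computation into a one-pass sampler that barely changes its input.

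## 1 Introduction

Bayesian networks describe high-dimensional distributions with few parameters. The standard procedures for fitting them are far less compact. The algorithm of Chow and Liu (1968) outputs a tree with $d-1$ edges, but first tabulates all $\binom d2$ pairs of variables. For larger in-degree, one tabulates every candidate family or keeps the whole data set. We ask whether this overhead is necessary.

A distribution $P$ on $\{\pm1\}^d$ is a *network of in-degree $k$* if, in some order of the variables, each conditional law $P(x_i\mid x_{<i})$ depends on at most $k$ earlier variables. A learner with $S$ bits of memory makes $p$ passes over $N$ independent examples from $P$. It must output a distribution, of any form, within total variation distance $\varepsilon$ of $P$. We treat $k$ as a constant. Without a memory limit, $\tilde O(d/\varepsilon^2)$ examples suffice (Canonne et al., 2017).

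**Tight Bounds for Sparse Networks.** Our main result gives the number of examples needed at every memory size.

**Theorem 1 (Informal, see Theorems 10 and 13).** *For $S\ge d$, every learner needs*
$$N=\tilde\Omega\left(\frac d{\varepsilon^2}\Big(1+\frac{d^{k+1}}{pS+(pS\varepsilon^2/d)^{k+1}}\Big)\right),$$
*even if it is told the order of the variables. Given the order and $S\ge d\cdot\mathrm{polylog}(d/\varepsilon)$, this is tight for polylogarithmic $p$. For $k=1$ it is tight for all $p$.*

With constant error, a known order and polylogarithmically many passes, the tradeoff is as follows, up to logarithmic factors.

| Memory | Examples needed |
|---|---|
| $d\le S\le d^{1+1/k}$ | $d^{k+2}/S$ |
| $d^{1+1/k}\le S\le d^2$ | $d\,(d^2/S)^{k+1}$ |
| $S\ge d^2$ | $d$ |

Three consequences hold whether or not the order is known.

- *Trees:* Learning a tree-structured distribution requires $pNS=\tilde\Omega(d^3/\varepsilon^2)$. Chow–Liu attains this with one pass and $\tilde O(d^2)$ bits.
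- *Model-sized memory:* With $\tilde O(d)$ bits and polylogarithmically many passes, a learner needs $\tilde\Omega(d^{k+1}/\varepsilon^2)$ examples.
- *Sample-optimal learning:* With $\tilde O(d/\varepsilon^2)$ examples and polylogarithmically many passes, the memory required is $\tilde\Theta(\min\{d^{k+1},d^2/\varepsilon^2\})$.

We know of no earlier memory bound for this problem, at constant error, that exceeds the size of the model.

**A "Core" Testing Problem.** The lower bounds come from a problem with one hidden dependency. Examples consist of $\ell$ groups of $m$ bits. Either all bits are uniform, or the product of some $\ell$ bits, one from each group, has mean $\pm\rho$.

A tester can split the stream into batches of $\tilde O(\rho^{-2})$ examples. On each batch it can keep counters for about $S$ tuples. Alternatively, it can store about $S\rho^2$ entire columns and check every tuple among them. We show that the better of these two strategies is essentially optimal.

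**Theorem 2 (Informal, see Theorem 6).** *For constant $\ell\ge2$ and every $\rho\le1/2$, the core problem requires*
$$N=\tilde\Omega\left(\frac1{\rho^2}\Big(1+\frac{m^\ell}{pS+(pS\rho^2)^\ell}\Big)\right).$$

**Discussion.** A network can have $\Theta(d)$ dependencies of strength $\varepsilon/\sqrt d$, and an accurate learner must find most of them. This is why weak correlations govern the problem even at constant error. Our hard networks are also Markov random fields with at most $d$ interactions, each of order $k+1$, so the lower bound covers that class too. For $k=1$ they are Ising models on forests.

Two gaps remain besides logarithms. For $k\ge2$ and many passes, our upper and lower bounds can differ by a factor of up to $p^k$. For an unknown order, we prove a matching upper bound only at the sample-optimal end of the curve.

**Techniques.** Brown, Bun and Smith (2022) run a learner on *uniform* inputs and follow an observer's belief that the input is structured. They pay for changes in this belief with the composable information cost of Braverman, Garg and Woodruff (2020). On independent inputs, every memory state $M_b$ satisfies
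$$\sum_{t\le b}I(M_b;X_t\mid M_{t-1})\le S. \tag{1}$$
This budget splits over times and coordinates, so a real instance hidden among synthetic ones receives only its share. Our proof has three steps, the last of which follows their approach.

First, for one pass, we follow the observer's likelihood ratio for each tuple. Charging for every movement of these ratios is too costly, since caching a few examples moves all of them slightly. We charge only for what a state retains about an entire interval, and only when it exceeds a threshold.

Second, we reduce many passes to one. This is the central step. Conditioning on the states at the ends of the passes biases the input bits, and the analogue of (1) bounds the sum of the squared biases by $O(pS)$. A one-pass sampler can therefore produce the conditioned stream by lightly editing a uniform one. We feed this sampler *structured* data and show that the effect of its edits has a sketch of $\tilde O(pS)$ bits. The one-pass bound then applies to the sampler and sketch together.

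Third, we hide the core problem among synthetic nodes of a network.

## 2 Related Work

**Learning Networks.** Bhattacharyya et al. (2021) and Daskalakis and Pan (2021) showed that Chow–Liu learns trees from $\tilde O(d/\varepsilon^2)$ examples. Canonne et al. (2017) give the same rate for any constant in-degree and unknown structure. These works do not limit memory.

**Detecting Correlations.** The closest lower bound is due to Dagan and Shamir (2018), following Shamir (2014). For identifying one correlated tuple among $K$ candidates, they prove $pNS=\tilde\Omega(K/\rho^2)$ when $\rho$ is a sufficiently small inverse polynomial. They observe that storing the data beats this bound for larger $\rho$, and leave the remaining regimes open. At constant $\varepsilon$ we need $\rho\approx d^{-1/2}$, where that product bound is false for $\ell\ge3$. Theorem 2 gives the tradeoff for testing tuples of any constant size, up to logarithms, for polylogarithmically many passes.

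**Lower Bounds via Branching Programs.** Stopping a computation when a hypothesis becomes too likely is a device of Raz (2017) and Garg, Raz and Tal (2018). Our truncation resembles the version of Pensia et al. (2027), who prove one-pass bounds for non-Gaussian component analysis. The bounds for sparse parities of Kol, Raz and Tal (2017) and Garg et al. (2021) give superconstant sample lower bounds only when the sparsity grows. For dense parities, recent preprints obtain the optimal dependence on noise (arXiv:2612.49123, arXiv:2612.50783). Multi-pass bounds for dense parities appear in Lyu et al. (2023) and arXiv:2612.46031.

**Multi-Pass Information Costs.** Braverman et al. (2024) extended composable information cost to several passes. Li, Wang and Zhang (2025) proved multi-pass bounds for learning problems, and Garg et al. (2026) did so for planted structures. Our reduction to one pass takes a different route, which preserves the term $(S\rho^2)^\ell$.

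**Borrowed Tools.** Proposition 7 is a corruption bound in the sense of communication complexity. Averaging over both signs of the correlation follows Chakrabarti and Regev (2012). The sampler uses the coordinatewise coupling of Marton (1996). Lemma 12 is a martingale version of restricted isometry estimates proved by Maurey sampling (Rudelson and Vershynin, 2008; Haviv and Regev, 2016).

## 3 Task Definitions

A *$p$-pass, $S$-bit algorithm* reads $X_1,\dots,X_N$ in order, $p$ times. It starts in a fixed state and holds a state in $\{0,1\}^S$ between examples, where $S\ge1$. Each update is an arbitrary function of the state, the example, the position, the pass number and a random string. This string is independent of the data and is not charged to memory. The output depends only on the final state and the string.

For a set $A$ of coordinates, write $\chi_A(x)=\prod_{i\in A}x_i$. We use the same symbol for a distribution and for a stream of independent draws from it.

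**Definition (Tasks).**

1. *(Task L, Network Learning)* The examples come from an arbitrary network $P$ of in-degree $k\ge1$ on $\{\pm1\}^d$. With probability at least $9/10$, the algorithm must output $\hat P$ with $\mathrm{TV}(P,\hat P)\le\varepsilon$.
2. *(Task C, Core Problem)* The parameters are $\ell,m\ge2$ and $\rho\in(0,1/2]$. The coordinates form consecutive groups $V_1,\dots,V_\ell$ of size $m$. Let $\mathcal A$ consist of the $K=m^\ell$ sets with one coordinate in each group. Let $Q$ be uniform on $\{\pm1\}^{\ell m}$, and let
$$P_{A,\theta}(x)=(1+\theta\chi_A(x))\,Q(x).$$
The algorithm must answer "uniform" with probability at least $4/5$ under $Q$. It must answer "structured" with probability at least $4/5$ under $P_{A,\theta}$, on average over uniform $A\in\mathcal A$ and $\theta\in\{\pm\rho\}$.

Throughout, put
$$\lambda=\ln(KN),\qquad \Phi(S)=S+(S\rho^2)^\ell .$$
Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\ell$ or $k$. We write $a\lesssim b$ for $a\le C\lambda^Cb$.

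## 4 A Domination Bound for One Pass

For most $A$, a one-pass algorithm visits no state much more often under $P_{A,\theta}$ than under $Q$, outside an event of small probability. Section 5 needs this at all times simultaneously.

**Theorem 3.** *Let $M_0,\dots,M_N$ be the states of a one-pass, $S$-bit algorithm whose only randomness is fresh coins at each step. Fix $\theta\in\{\pm\rho\}$. There are stopping times $\tau_A$ of the state sequence such that*

*(a) $P_{A,\theta}[M_t=z,\ \tau_A>t]\le1.01\cdot Q[M_t=z]$ for all $A,t,z$;*

*(b) $\sum_AP_{A,\theta}[\tau_A\le N]\lesssim N\rho^2\,\Phi(S)$.*

We set up the argument here and give the proofs in Appendix A. All expectations in this section and that appendix are under $Q$.

Let $\kappa=0.01$. For each $A$, set $W_{0,A}=1$ and define
$$L_{t,A}=\mathbb E\big[W_{t-1,A}(1+\theta\chi_A(X_t))\mid M_t\big],\qquad W_{t,A}=L_{t,A}\mathbf 1\{L_{t,A}\le1+\kappa\}.$$
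Both are functions of $M_t$. Let $\tau_A$ be the first $t$ with $L_{t,A}>1+\kappa$.

A *dyadic interval* is a set $\{j2^i+1,\dots,(j+1)2^i\}\subseteq[N]$. For such an interval $I$ with last element $b$, put
$$Y_{I,A}=\theta\sum_{t\in I}W_{t-1,A}\,\chi_A(X_t),\qquad D_{I,A}=\mathbb E[Y_{I,A}\mid M_b].$$
Thus $Y_{I,A}$ is the evidence for $A$ that arrives during $I$, and $D_{I,A}$ is the part that the memory retains. Let $h=1+\lfloor\log_2N\rfloor$ and $\eta=\kappa/(4h)$. The first lemma says that retained evidence below $\eta$ can be ignored.

**Lemma 4.** *Part (a) holds, and for every $A$,*
$$P_{A,\theta}[\tau_A\le N]\le\frac{8h}{\kappa^2}\sum_{I\text{ dyadic}}\mathbb E\,(D_{I,A}-\eta)_+^2 .$$

The second lemma limits how much evidence above $\eta$ one state can hold. Its two terms correspond to the two strategies in the introduction.

**Lemma 5.** *For every dyadic $I$,*
$$\sum_A\mathbb E\,(D_{I,A}-\eta)_+^2\lesssim S\rho^2|I|+(S\rho^2)^\ell.$$

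## 5 A Lower Bound for the Core Problem

**Theorem 6.** *Every $p$-pass, $S$-bit algorithm for Task C satisfies*
$$\rho^{-2}\big(1+K/\Phi(pS)\big)\lesssim N.$$

The streams that produce a given list of end-of-pass states form a set that can be recognized in one pass with $pS$ bits. This set may be exponentially small, so an additive error bound says nothing useful about it. We prove a multiplicative bound.

**Proposition 7.** *There are $c,C$ for which the following holds. Let $R$ be the set of streams accepted by a deterministic one-pass algorithm with $s$ bits, and suppose $Q(R)\ge2^{-s}$. If $s\rho^2\le cm$ and $N\rho^2\Phi(s)\le cK/\lambda^C$, then*
$$\operatorname*{avg}_{A,\theta}P_{A,\theta}(R)\ge0.4\cdot Q(R).$$

We now describe the construction behind the proposition. Appendix B contains the proofs.

**The Budget.** Let $Z_t$ be the state of the algorithm that recognizes $R$, and let $Q_R$ be $Q$ conditioned on $R$. Under $Q_R$, the law of $X_t$ given $X_{<t}$ depends only on $t$ and $Z_{t-1}$. Define the biases
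$$b_{t,i}=\mathbb E_{Q_R}[X_{t,i}\mid X_{<t},X_{t,<i}].$$
A sign with mean $b$ has divergence at least $b^2/2$ from a uniform sign. The chain rule over times and coordinates therefore gives our version of (1):
$$\mathbb E_{Q_R}\sum_t\|b_t\|_2^2\le2\,\mathrm{KL}(Q_R\,\|\,Q)=2\ln\frac1{Q(R)}\le2s. \tag{2}$$

**The Sampler.** The sampler reads a stream $G_1,\dots,G_N$ and maintains $Z_t$. It builds $X_t$ one coordinate at a time. With probability $|b_{t,i}|$ it sets $X_{t,i}=\operatorname{sign}(b_{t,i})$, and otherwise it copies $G_{t,i}$. Define
$$\tilde X_{t,i}=\frac{(1-|b_{t,i}|)X_{t,i}}{1+b_{t,i}X_{t,i}},\qquad \varphi_t=\ln\frac{1+\theta\chi_A(X_t)}{1+\theta\chi_A(\tilde X_t)}.$$
Let $\mathcal F_t$ be the sampler's history through step $t$. Write $\mathbb E_{A,\theta}$ for expectation when its input comes from $P_{A,\theta}$.

**Lemma 8.** *We have $|\tilde X_{t,i}|\le1$ and $|X_{t,i}-\tilde X_{t,i}|\le2|b_{t,i}|$. Moreover:*

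*(a) On uniform input, $X\sim Q_R$, and $\mathbb E[\chi_B(G_t)\mid\mathcal F_{t-1},X_t]=\chi_B(\tilde X_t)$ for every set $B$.*

*(b) On input from $P_{A,\theta}$, the law of $X_t$ given $\mathcal F_{t-1}$ has density $1+\theta\chi_A(\tilde X_t)$ relative to its law on uniform input. Consequently,*
$$\frac{P_{A,\theta}(R)}{Q(R)}=\mathbb E_{A,\theta}\exp\Big(\sum_t\varphi_t\Big). \tag{3}$$

**The Sketch.** The sum in (3) need not be small, but a few examples suffice to estimate it. Write $A=B\cup\{j\}$ with $j\in V_\ell$, and put
$$q_t=\frac{\|b_t\|_2^2}{\ell m},\qquad \beta_{t,A}=\big(\chi_B(X_t)-\chi_B(\tilde X_t)\big)\,b_{t,j}.$$
After building $X_t$, the sampler draws $I_t\sim\mathrm{Bernoulli}(q_t)$. If $I_t=1$, it records the step. When $q_t=0$ we have $\beta_{t,A}=0$, and we take all ratios with denominator $q_t$ to be zero. Define the residual
$$\psi_t=\varphi_t-\theta I_t\beta_{t,A}/q_t .$$

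**Lemma 9.** *There are nonnegative functions $c_{t,A}$ of $Z_{t-1}$ such that*
$$\mathbb E_{A,\theta}[\psi_t\mid\mathcal F_{t-1}]\ge-c_{t,A},\qquad \mathbb E_{A,\theta}[\psi_t^2\mid\mathcal F_{t-1}]\le c_{t,A},$$
*and*
$$\zeta:=\operatorname*{avg}_A\mathbb E_{Q_R}\sum_tc_{t,A}\le\sqrt{2sN\rho^2/K}+O(s\rho^2/m).$$

So $\sum_t\varphi_t$ is, up to a small loss, at least $\theta$ times a quantity that the sampler can store. By Theorem 3, the law of that quantity hardly depends on $\theta$. Their product is therefore nonnegative about half the time, which bounds (3) from below.

## 6 A Lower Bound for Learning Networks

**Theorem 10.** *Let $d\ge2(k+2)$, $\varepsilon\le1/300$ and $S\ge d$. Every $p$-pass, $S$-bit algorithm for Task L satisfies*
$$N\ge\frac{c}{\log^C(d/\varepsilon)}\cdot\frac d{\varepsilon^2}\left(1+\frac{d^{k+1}}{pS+(pS\varepsilon^2/d)^{k+1}}\right),$$
*even if the order of the variables is known.*

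Set $\ell=k+1$, $m=\lfloor d/(k+2)\rfloor$ and $\rho=200\varepsilon/\sqrt m$. Then $\rho\le1/2$ and $\rho\sqrt{2m}\le1$.

The hard networks begin with uniform *sources* $x$, indexed by $V_1\cup\dots\cup V_k$. These are followed by $2m$ *children*, which are independent given $x$. Child $j$ has conditional mean $\rho F_j(x)$. Here $F_j$ is either $0$ or $\pm\chi_B$ for a set $B$ with one source in each group. Any remaining variables are independent and uniform. Call this network $P_F$.

**Lemma 11.** *If $F$ and $F'$ differ at $r$ children, then $\mathrm{TV}(P_F,P_{F'})\ge\rho\sqrt r/20$.*

An accurate learner thus recovers most of the $F_j$. To solve Task C, we treat $V_\ell$ as $m$ of the children and shuffle them with $m$ synthetic ones. The learner cannot tell which dependent child is real. Appendix C gives the details.

## A Proofs for Section 4

**Proof of Lemma 4.** Drop the subscript $A$. Let $J_t=L_t-W_t$, $U_t=\sum_{r\le t}J_r$ and $U=U_N$. Induction on $t$ gives
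$$P_{A,\theta}[M_t=z,\ \tau\ge t]=Q[M_t=z]\,L_t(z).$$
The same identity holds with $\tau>t$ and $W_t$ in place of $\tau\ge t$ and $L_t$. This proves part (a) and shows that $P_{A,\theta}[\tau\le N]=\mathbb EU$.

Given $M_b$, the history through time $b$ is independent of the later states. Hence any function $H$ of that history satisfies
$$\mathbb E[H\mid M_t]=\mathbb E\big[\mathbb E[H\mid M_b]\mid M_t\big]\qquad(t\ge b). \tag{4}$$
Let $Y_t=\theta\sum_{r\le t}W_{r-1}\chi_A(X_r)$. Unrolling the recursion with (4) gives
$$W_t=1+\mathbb E[Y_t-U_t\mid M_t].$$
Now $J_t$ is a function of $M_t$, and $J_tW_t=0$. Multiplying by $J_t$ and taking expectations yields
$$\mathbb E[J_tU_t]=\mathbb EJ_t+\mathbb E[J_tY_t].$$

Partition $[t]$ into at most $h$ dyadic intervals. By (4), we may replace each $Y_I$ by $D_I$ in the last expectation. By Cauchy–Schwarz, these $D_I$ sum to at most $\kappa/4+\Gamma$, where
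$$\Gamma^2=h\sum_{I\text{ dyadic}}(D_I-\eta)_+^2 .$$
Summing over $t$, and using $U\Gamma\le\kappa U^2/8+2\Gamma^2/\kappa$,
$$\mathbb E\sum_tJ_tU_t\le\Big(1+\frac\kappa4\Big)\mathbb EU+\frac\kappa8\,\mathbb EU^2+\frac2\kappa\,\mathbb E\Gamma^2 .$$

On the other hand, $\sum_tJ_tU_t\ge U^2/2$. Also $\sum_tJ_tU_t\ge(1+\kappa)U$, because $J_t>0$ implies $U_t\ge J_t>1+\kappa$. Combining these bounds with weights $\kappa/4$ and $1-\kappa/4$ gives
$$\sum_tJ_tU_t\ge\Big(1+\frac\kappa2\Big)U+\frac\kappa8U^2 .$$
The two displays imply $\mathbb EU\le8\kappa^{-2}\,\mathbb E\Gamma^2$. ∎

For the next two proofs, fix an interval $I$ of length $n$. Define
$$f_t(x)=\big(W_{t-1,A}\chi_A(x)/2\big)_{A\in\mathcal A}\in[-1,1]^K,\qquad f_t=f_t(X_t).$$
The characters are orthonormal, so $\mathbb E_{x\sim Q}\langle v,f_t(x)\rangle^2\le\|v\|_2^2$ for every $v$ and every past.

**Lemma 12.** *With probability at least $1-e^{-5\lambda}$, all $v\in\mathbb R^K$ satisfy*
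$$\sum_{t\in I}\langle v,f_t\rangle^2\le C\lambda^3\big(n\|v\|_2^2+\|v\|_1^2\big).$$

*Proof.* Consider the levels $u=2^{-i}$ for $1\le i\le\lceil\frac12\log_2n\rceil$. Let $\mathcal N_u$ be the set of averages of $g=\lceil32u^{-2}\ln(8n)\rceil$ signed standard basis vectors. Then $\ln|\mathcal N_u|=O(\lambda^2/u^2)$.

For $w\in\mathcal N_u$, let $n(w)$ count the $t\in I$ with $|\langle w,f_t\rangle|>3u/4$. Let $\pi_t(w)$ be the probability of this event given the past. The variable $2^{n(w)}\exp(-\sum_t\pi_t(w))$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-e^{-5\lambda}$,
$$n(w)\le2\sum_t\pi_t(w)+O(\lambda^2/u^2)\quad\text{for all }u\text{ and all }w\in\mathcal N_u. \tag{5}$$

Fix an outcome satisfying (5), a level $u$, and a vector $v$ with $\|v\|_1=1$. Draw $w$ as the average of $g$ independent signed basis vectors, each with mean $v$. For any fixed $f\in[-1,1]^K$, Hoeffding's inequality gives $\Pr_w[|\langle w-v,f\rangle|>u/4]\le1/(4n)$. Thus some $w\in\mathcal N_u$ satisfies
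$$\sum_{t\in I}\Big(\mathbf 1\{|\langle w-v,f_t\rangle|>u/4\}+\Pr_{x\sim Q}\big[|\langle w-v,f_t(x)\rangle|>u/4\big]\Big)\le\frac12 .$$
All the indicators vanish, so $n(w)$ counts every $t$ with $|\langle v,f_t\rangle|>u$. Chebyshev's inequality gives $\sum_t\pi_t(w)\le4n\|v\|_2^2/u^2+1/2$. By (5),
$$u^2\cdot\#\{t\in I:|\langle v,f_t\rangle|>u\}=O(n\|v\|_2^2+\lambda^2).$$
Sum over the $O(\lambda)$ levels. The terms below the smallest level contribute at most one in total. The lemma follows by homogeneity. ∎

**Proof of Lemma 5.** Let $b$ be the last element of $I$. Fix a value $z$ of $M_b$, which fixes the vector $D=(D_{I,A})_A$. Let $T=\{A:D_A>\eta\}$, let $v$ equal $D$ on $T$ and zero elsewhere, and put $\nu=\|v\|_2^2$. Then
$$\sum_A(D_A-\eta)_+^2\le\nu=\langle v,D\rangle,\qquad |T|\le\nu/\eta^2 .$$

*Ordering the coordinates.* By the AM–GM inequality, any $r$ members of $\mathcal A$ touch at least $\ell r^{1/\ell}$ coordinates. Some touched coordinate therefore lies in at most $r^{1-1/\ell}$ of them.

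Starting from $T$, repeatedly choose such a coordinate $j$, assign to it all remaining sets that contain it, and remove those sets. This writes $v=\sum_jv^{(j)}$ with disjoint supports, each of size at most $a=(\nu/\eta^2)^{1-1/\ell}$.

Reveal each example coordinate by coordinate. Start with the coordinates never chosen, and continue with the chosen ones in reverse order. Then $\langle v^{(j)},f_t\rangle$ equals $X_{t,j}$ times a quantity determined before $X_{t,j}$ is revealed.

*Charging the state.* Define
$$H=\sum_{t\in I}\langle v,f_t\rangle,\qquad V=\sum_{t\in I}\sum_j\langle v^{(j)},f_t\rangle^2 .$$
Since $\cosh y\le e^{y^2/2}$, we have $\mathbb E\exp(\xi H-\xi^2V/2)\le1$ for every real $\xi$. Restrict this expectation to $\{M_b=z\}$, apply Jensen's inequality, and optimize over $\xi$. This gives
$$\mathbb E[H\mid z]^2\le2\ln\frac1{Q[M_b=z]}\cdot\mathbb E[V\mid z]. \tag{6}$$
Also $\nu=2\theta\,\mathbb E[H\mid z]$. On the event of Lemma 12, we have $V\le C\lambda^3(n+a)\nu$, because $\|v^{(j)}\|_1^2\le a\|v^{(j)}\|_2^2$. On every outcome, $V\le nK\nu$.

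Call $z$ *good* if $Q[M_b=z]\ge2^{-S}e^{-4\lambda}$ and the event of Lemma 12 fails with conditional probability at most $1/K$. For good $z$, (6) gives
$$\nu\le C\lambda^4S\rho^2\Big(n+(\nu/\eta^2)^{1-1/\ell}\Big).$$
According to which term on the right is larger, either $\nu\lesssim S\rho^2n$ or $\nu\lesssim(S\rho^2)^\ell$.

The other states have total probability at most $2e^{-4\lambda}$. Since $\nu\le4\rho^2N^2K$ always, they contribute at most $\rho^2$ to $\mathbb E\nu$. ∎

**Proof of Theorem 3.** Part (a) is in Lemma 4. For part (b), let $n_0=\eta^2/(32\rho^2\lambda)$.

If $|I|\le n_0$, Azuma's inequality gives $\Pr[Y_{I,A}>\eta]\le e^{-4\lambda}$. By Jensen's inequality,
$$\sum_A\mathbb E(D_{I,A}-\eta)_+^2\le\sum_A\mathbb E(Y_{I,A}-\eta)_+^2\le4\rho^2N^2Ke^{-4\lambda}\le\rho^2 .$$
There are at most $2N$ such intervals.

At most $2N/n_0\lesssim N\rho^2$ dyadic intervals are longer than $n_0$, and their total length is at most $hN$. By Lemma 5, they contribute $\lesssim N\rho^2\Phi(S)$. Summing Lemma 4 over $A$ completes the proof. ∎

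## B Proofs for Section 5

**Proof of Lemma 8.** Drop the subscripts. If $bX\le0$, then $\tilde X=X$. Otherwise $\tilde X=X(1-|b|)/(1+|b|)$. This gives the two pointwise bounds.

On uniform input, each output bit has conditional mean $b$, so the output stream has law $Q_R$. Fix the past and $X_t$, which together fix every $b_{t,i}$. The likelihood of $G_t$ then factors over coordinates, so its coordinates are conditionally independent. For one coordinate with bias $b$,
$$\mathbb E[G\,\mathbf 1\{X=x\}]=(1-|b|)x/2,\qquad \Pr[X=x]=(1+bx)/2 .$$
The conditional mean of $G$ is therefore $\tilde X$. This proves (a).

Changing the input law to $P_{A,\theta}$ multiplies the probabilities at step $t$ by $1+\theta\chi_A(G_t)$. By (a), the conditional mean of this factor given $X_t$ is $1+\theta\chi_A(\tilde X_t)$. The output stream thus has the positive density $\prod_t(1+\theta\chi_A(\tilde X_t))$ relative to $Q_R$. Equation (3) follows because
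$$P_{A,\theta}(R)/Q(R)=\mathbb E_{Q_R}\prod_t\big(1+\theta\chi_A(X_t)\big).\qquad∎$$

**Proof of Lemma 9.** Let $\mathbb E_t$ denote expectation on uniform input, given $Z_{t-1}$. For $A=B\cup\{j\}$, define
$$\delta_{t,A}=\chi_A(X_t)-\chi_A(\tilde X_t),\qquad \alpha_{t,A}=\mathbb E_t[\chi_B(G_t)\,b_{t,j}],$$
$$c_{t,A}=\rho|\alpha_{t,A}|+\rho^2\,\mathbb E_t\big[12\delta_{t,A}^2+|\beta_{t,A}|+3\beta_{t,A}^2/q_t\big].$$

*The mean.* Lemma 8(a) gives $\mathbb E_t\chi_A(\tilde X_t)=0$ and $\alpha_{t,A}=\mathbb E_t[\chi_B(\tilde X_t)b_{t,j}]$. Since $j$ is the last coordinate of $A$,
$$\mathbb E_t\delta_{t,A}=\mathbb E_t[\chi_B(X_t)\,b_{t,j}]=\alpha_{t,A}+\mathbb E_t\beta_{t,A}.$$
For $y,y'\in[1/2,3/2]$,
$$y'\ln(y/y')\ge y'(1-y'/y)\ge(y-y')-2(y-y')^2.$$
Apply this with $y=1+\theta\chi_A(X_t)$ and $y'=1+\theta\chi_A(\tilde X_t)$. By Lemma 8(b),
$$\mathbb E_{A,\theta}[\varphi_t\mid\mathcal F_{t-1}]\ge\theta\alpha_{t,A}+\theta\,\mathbb E_t\beta_{t,A}-2\rho^2\,\mathbb E_t\delta_{t,A}^2 .$$
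The same lemma gives
$$\mathbb E_{A,\theta}[\theta I_t\beta_{t,A}/q_t\mid\mathcal F_{t-1}]\le\theta\,\mathbb E_t\beta_{t,A}+\rho^2\,\mathbb E_t|\beta_{t,A}| .$$
Subtracting proves the first claim.

*The second moment.* We have $|\varphi_t|\le2\rho|\delta_{t,A}|$, and the density in Lemma 8(b) is at most $3/2$. Hence
$$\mathbb E_{A,\theta}[\psi_t^2\mid\mathcal F_{t-1}]\le3\rho^2\,\mathbb E_t\big[4\delta_{t,A}^2+\beta_{t,A}^2/q_t\big]\le c_{t,A}.$$

*The total cost.* The functions $\chi_B(G_t)$ are orthonormal under $\mathbb E_t$. Bessel's inequality, applied for each $j$, gives $\sum_A\alpha_{t,A}^2\le\mathbb E_t\|b_t\|_2^2$. By Cauchy–Schwarz and (2), the $\alpha$ terms contribute at most $\rho\sqrt{2sN/K}$ to $\zeta$.

Telescoping the product gives, for every $B'\subseteq A$,
$$\big(\chi_{B'}(X_t)-\chi_{B'}(\tilde X_t)\big)^2\le4\ell\sum_{i\in B'}b_{t,i}^2 .$$
For uniform $A$, the set $B$ and the coordinate $j$ are independent. Therefore
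$$\operatorname*{avg}_A\delta_{t,A}^2\le4\ell^2q_t,\qquad \operatorname*{avg}_A\beta_{t,A}^2\le4\ell^3q_t^2 .$$
So the remaining terms of $c_{t,A}$ average to $O(\rho^2\,\mathbb E_tq_t)$. Finally, (2) gives $\mathbb E_{Q_R}\sum_tq_t\le s/m$. ∎

**Proof of Proposition 7.** Let $E_A=\sum_tI_t\beta_{t,A}/q_t$.

*Storing the sketch.* The record of step $t$ consists of the four vectors
$$X_t,\qquad \tilde X_t,\qquad (X_t-\tilde X_t)/\sqrt{q_t},\qquad b_t/\sqrt{q_t}.$$
Their entries have magnitude at most $2\sqrt{\ell m}$. By telescoping, $\beta_{t,A}/q_t$ is a sum of $\ell-1$ products of $\ell$ such entries. Keeping $O(\lambda)$ bits per entry therefore determines it to within $1/(100N)$, simultaneously for all $A$.

The sampler keeps at most $100s/m$ records and raises an overflow flag if more are requested. It is then a one-pass algorithm with fresh coins and $O(s\lambda)$ bits. On uniform input it overflows with probability at most $0.01$, since $\mathbb E\sum_tq_t\le s/m$. If it does not overflow, its final state determines numbers $\hat E_A$ with $|\hat E_A-E_A|\le0.01$.

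*Three failure events.* Apply Theorem 3 to the sampler, for both values of $\theta$. Below, $A$ and $\theta$ are uniform, the input comes from $P_{A,\theta}$, and $\tau$ is the corresponding stopping time. Choose $c$ and $C$ so that Theorem 3(b) and Lemma 9 give
$$\Pr[\tau\le N]\le0.01,\qquad \zeta\le10^{-5}. \tag{7}$$

Each $c_{t,A}$ is a nonnegative function of the sampler's state at time $t-1$. By Theorem 3(a),
$$\mathbb E\sum_tc_{t,A}\mathbf 1\{\tau\ge t\}\le2\zeta .$$
Split $\sum_t\psi_t\mathbf 1\{\tau\ge t\}$ into its sum of conditional means and a martingale. By Lemma 9, the first part is at least $-\sum_tc_{t,A}\mathbf 1\{\tau\ge t\}$, and the martingale has second moment at most $2\zeta$. Markov's and Chebyshev's inequalities, each at threshold $0.05$, give
$$\Pr\Big[\tau>N,\ \sum_t\psi_t<-0.1\Big]\le40\zeta+800\zeta\le0.01. \tag{8}$$

Let $\mathcal E_{A,\rho}$ be the event that there is no overflow and $\hat E_A\ge0$. Let $\mathcal E_{A,-\rho}$ be the event that there is no overflow and $\hat E_A<0$. Both depend only on the final state. On uniform input, the probabilities of their complements sum to at most $1.01$. By Theorem 3(a),
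$$\Pr[\tau>N,\ \mathcal E_{A,\theta}\text{ fails}]\le1.01\cdot0.505<0.52. \tag{9}$$

By (7)–(9), with probability at least $0.46$ we have both $\mathcal E_{A,\theta}$ and $\sum_t\psi_t\ge-0.1$. In that case
$$\sum_t\varphi_t=\sum_t\psi_t+\theta E_A\ge-0.11 .$$
Equation (3) now gives $\operatorname{avg}_{A,\theta}P_{A,\theta}(R)/Q(R)\ge0.46\,e^{-0.11}>0.4$. ∎

**Proof of Theorem 6.** One example has $\mathrm{KL}(P_{A,\theta}\,\|\,Q)\le\rho^2$. Pinsker's inequality therefore forces $N\ge1/(2\rho^2)$.

Put $s=pS+7$. If $s\rho^2>cm$, then $\Phi(s)\ge c^\ell K$ and the theorem follows from this bound. It also follows if $N\rho^2\Phi(s)>cK/\lambda^C$. We may thus assume both numerical hypotheses of Proposition 7 and derive a contradiction.

Fix the algorithm's random string. For $\sigma=(\sigma_1,\dots,\sigma_p)$, let $R_\sigma$ be the set of streams on which pass $i$ ends in state $\sigma_i$ for every $i$. These sets partition the streams, and the answer is constant on each.

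Each $R_\sigma$ can be recognized in one pass with $pS$ bits. Simulate all passes in parallel, starting pass $i$ from $\sigma_{i-1}$, where $\sigma_0$ is the initial state. Accept if every pass $i$ ends in $\sigma_i$.

The sets with $Q(R_\sigma)<2^{-s}$ have total probability at most $2^{-7}$. Apply Proposition 7 to the other sets on which the answer is "uniform":
$$\operatorname*{avg}_{A,\theta}P_{A,\theta}[\text{“uniform”}]\ge0.4\big(Q[\text{“uniform”}]-0.01\big).$$
This remains true after averaging over the random string. The left side is then at most $0.2$ and the right side is at least $0.316$, a contradiction. ∎

## C Proofs for Section 6

**Proof of Lemma 11.** Fix the sources $x$, and let $n=n(x)$ count the children with $F_j(x)\ne F'_j(x)$. Suppose $n\ge1$. After negating some of these children, their means under the two networks satisfy $\rho\le\mu_j-\mu'_j\le2\rho$.

Let $\omega=1/(2\sqrt n)$. Under the two networks, the characteristic function at $\omega$ of the sum of these children takes the values
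$$z=\prod_j(\cos\omega+\mathrm i\mu_j\sin\omega),\qquad z'=\prod_j(\cos\omega+\mathrm i\mu'_j\sin\omega).$$
We have $|z|\ge\cos^n\omega\ge7/8$. The angle between $z$ and $z'$ is
$$\gamma=\sum_j\big(\arctan(\mu_j\tan\omega)-\arctan(\mu'_j\tan\omega)\big).$$
Here $\omega\le\tan\omega\le1.1\,\omega$, and the derivative of $\arctan$ lies in $[3/4,1]$ on the relevant range. So $\frac38\rho\sqrt n\le\gamma\le1.1\rho\sqrt n<\pi/2$. The total variation distance given $x$ is therefore at least
$$\tfrac12|z-z'|\ge\tfrac7{16}\sin\gamma\ge\rho\sqrt n/10 .$$

Distinct choices of $F_j$ disagree on at least half of all $x$. Hence $\mathbb E\sqrt{n(x)}\ge\mathbb E\,n(x)/\sqrt r\ge\sqrt r/2$. Averaging over $x$ proves the lemma. ∎

**Proof of Theorem 10.** We may assume $N\le d^{k+2}/\varepsilon^2$, so that all logarithms below are $O(\log(d/\varepsilon))$.

*Building a network.* Given a stream for Task C, use $V_1,\dots,V_k$ as sources and $V_\ell$ as $m$ children. Add $m$ synthetic children, whose functions $F_j$ are independent and uniform among the nonzero choices. Permute the $2m$ children uniformly, add the padding variables, and run the learner. All these random choices come from the random string, so every pass sees the same examples.

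Let $\hat F$ minimize $\mathrm{TV}(\hat P,P_{\hat F})$. For each real child $j$ with $\hat F_j=\pm\chi_B$, put $B\cup\{j\}$ on a list. The list has at most $m$ entries.

*The list contains $A$.* Suppose the stream comes from $P_{A,\theta}$ with $A$ and $\theta$ uniform. The learner sees independent examples from a network $P_F$ with $m+1$ nonzero children. Given $F$, the real one is uniform among them and independent of $\hat P$.

If the learner succeeds, then $\mathrm{TV}(P_F,P_{\hat F})\le2\varepsilon$. By Lemma 11, $\hat F$ then errs at no more than $(40\varepsilon/\rho)^2=m/25$ children. So $A$ is listed with probability at least $1-0.1-0.04=0.86$.

Under $Q$, an independent uniform $A$ is listed with probability at most $m/K\le1/2$. Pinsker's inequality gives $0.36\le\sqrt{N\rho^2/2}$, so $N\ge1/(4\rho^2)$.

*Checking the list.* Let $n_1=\lceil8\rho^{-2}\ln(200K)\rceil$. In one more pass, compute the empirical mean of each listed character on the first $n_1$ examples, lengthening the stream if necessary. Answer "structured" if some mean has magnitude at least $\rho/2$.

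By Hoeffding's inequality, with probability at least $0.99$ all $K$ empirical means differ from their expectations by less than $\rho/2$. This tester therefore solves Task C. It uses $p+1$ passes, $S+O(d\log(d/\varepsilon))$ bits, and $\max\{N,n_1\}=O(N\log d)$ examples. Since $S\ge d$ and $\rho^2=\Theta(\varepsilon^2/d)$, Theorem 6 gives the claim. ∎

## D Upper Bounds for Learning Networks

**Theorem 13.** *(a) If the order is known and $S\ge Cd\log^C(d/\varepsilon)$, then Task L can be solved with $p$ passes, $S$ bits and*
$$N=\tilde O\left(\frac d{\varepsilon^2}\Big(1+\frac{d^{k+1}}{p\,(S+(S\varepsilon^2/d)^{k+1})}\Big)\right).$$
*(b) Without the order, it can be solved with one pass, $\tilde O(d/\varepsilon^2)$ examples and $\tilde O(\min\{d^{k+1},d^2/\varepsilon^2\})$ bits.*

For $k=1$, the bounds in part (a) and Theorem 10 both simplify to $\frac d{\varepsilon^2}\big(1+\frac{d^2}{pS}\big)$, up to logarithmic factors.

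*Proof of (a).* Let $\delta=1/\lceil4d/\varepsilon^2\rceil$. A *candidate* for node $i$ consists of at most $k$ earlier variables and a conditional probability table with entries in $\{\delta,2\delta,\dots,1-\delta\}$. There are $(d/\varepsilon)^{O(1)}$ candidates. For a candidate $f$, put
$$u_f=\ln\frac{P(x_i\mid x_{<i})}{f(x_i\mid x_{<i})},\qquad \Delta(f)=\mathbb E_Pu_f .$$
Rounding the true table gives a candidate $f^*$ with $\Delta(f^*)\le2\delta$, because KL divergence is at most $\chi^2$ divergence.

**Concentration.** Every real $u$ satisfies $e^{-u}-1+u\ge u^2/(2+u_+)$. Since $\mathbb E_Pe^{-u_f}\le1$ and $u_f\le\ln(1/\delta)$, we obtain
$$\mathbb E_Pu_f^2\le\big(2+\ln(1/\delta)\big)\Delta(f).$$
The variable $\ln(g/f)=u_f-u_g$ is bounded in magnitude by $\ln(1/\delta)$. Use batches of $n=O(\delta^{-1}\log^2(d/\varepsilon))$ examples. By Bernstein's inequality and a union bound, with probability at least $9/10$,
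$$\Big|\hat{\mathbb E}\ln(g/f)-\big(\Delta(f)-\Delta(g)\big)\Big|\le\frac{\Delta(f)+\Delta(g)}{10}+\delta \tag{10}$$
for all nodes, all pairs of candidates, and all of the polynomially many batches. Because (10) is uniform, batches may be reused in later passes.

**Error Analysis.** The algorithm runs in phases. In each phase, every node has a fixed reference candidate $f$, which is arbitrary in the first phase. Each candidate $g$ is scored by $\hat{\mathbb E}\ln(g/f)$ on some batch. The highest-scoring candidate $\hat g$ becomes the next reference.

Comparing $\hat g$ with $f^*$ in (10) gives
$$0.9\,\Delta(\hat g)\le0.2\,\Delta(f)+1.1\,\Delta(f^*)+2\delta,$$
and hence $\Delta(\hat g)\le\Delta(f)/4+5\delta$. After $O(\log(1/\delta))$ phases, every reference has $\Delta\le7\delta$. The product $\hat P$ of the references satisfies $\mathrm{KL}(P\,\|\,\hat P)\le7d\delta\le2\varepsilon^2$. By Pinsker's inequality, $\mathrm{TV}(P,\hat P)\le\varepsilon$.

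**Space Analysis.** A score is determined by two count tables on the same batch, one for the family of $f$ and one for the family of $g$. The references, their tables, and each node's best candidate so far with its two tables take $\tilde O(d)$ bits.

It remains to obtain a table for every set of $k+1$ variables once per phase. There are two ways to do so.

- Keep counters for $\tilde\Omega(S)$ sets in each batch. This takes $\tilde O(1+d^{k+1}/S)$ batches.
- If $S\ge2(k+1)n$, divide the variables into blocks of size $\lfloor S/(2(k+1)n)\rfloor$. In each batch, store the columns of one choice of $k+1$ blocks. This takes $O(1+(dn/S)^{k+1})$ batches.

When the second method is unavailable, $S\varepsilon^2/d=\tilde O(1)$ and the first suffices. All phases together therefore take
$$T=\tilde O\left(1+\frac{d^{k+1}}{S+(S\varepsilon^2/d)^{k+1}}\right)$$
batches. With $p$ passes, a stream of $n\lceil T/p\rceil$ examples supplies them. ∎

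*Proof of (b).* Canonne et al. (2017) show that, for constant $k$, a network of in-degree $k$ and unknown structure can be learned to total variation error $\varepsilon$, with probability $9/10$, from $\tilde O(d/\varepsilon^2)$ examples. Storing these examples takes $\tilde O(d^2/\varepsilon^2)$ bits.

Alternatively, store the count tables of all sets of $k+1$ variables, using $\tilde O(d^{k+1})$ bits. Under any such network, the likelihood of a data set depends only on these tables. A uniformly random data set with the stored tables therefore has the same law as the original one, and the learner can be run on it. ∎
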